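# Coset Shaping Outperforms Hexagonal, $E_8$ and Leech Voronoi Shaping at High Modulation Order

Claude

*Autonomous unpublished manuscript*

**Abstract.** Coset shaping sends the lowest-energy Gray-labelled PAM sequence in a coset of a binary linear code. Its best gain in a fixed dimension is compared with that of lattice Voronoi shaping, in the limit of high modulation order. Coset shaping is shown to outperform every lattice in dimensions 2, 3 and 4. It also outperforms the lattices conjectured to be optimal in dimensions 5–10, 12, 15, 16 and 24. The margins are explicit in dimensions 2–4 and 6–10, and in the other cases only strict inequality is proved. For example, a $[16,8,2]$ code gains 0.677 dB, against 0.654 dB for $E_8$. In every fixed dimension $n\ge2$, the gain is shown to stay bounded away from that of the ball.

## I. Introduction

Shaping can save up to 1.53 dB of signal energy on the AWGN channel. With blocks of $n$ real signals and a large constellation, the saving is determined by the normalized second moment (NSM) of the region that the signal points fill [2]. The best region is the ball. It is approached by nonlinear enumerative methods such as shell mapping [3].

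*Voronoi shaping* [4], [5] avoids enumeration. The message is a coset of a lattice, and the shortest vector of the coset is sent. The best lattice for this purpose is the best lattice quantizer. It is the hexagonal lattice for $n=2$ [6], the body-centred cubic lattice for $n=3$ [7], and, by a recent result, $D_4$ for $n=4$ [8]. Conjectured optima in higher dimensions, including $E_8$ and the Leech lattice, are given in [9]–[11]. For nonlattice quantizers and recent records, see [12], [13].

A second approach uses cosets of a binary code acting on the signal labels. It goes back to Forney's *trellis shaping* [14], and short block codes were used in this way in [15]. Bocharova, Bollauf and Kudryashov [1] introduced *coset shaping*, in which the shaping code is a subcode of the error-correcting code and acts on all Gray amplitude bits. They compare it by simulation with $E_8$ and Leech Voronoi shaping. Their shaping blocks are longer than 24 signals, so the comparison does not separate the effect of the method from that of the dimension.

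We ask which of the two methods is better *in the same dimension*. One might expect the lattice to win, since its generator matrix can be tuned continuously while a binary code only permutes labels. We prove the following as the modulation order tends to infinity.

- Two explicit families of shaping codes beat all lattices for $n=2,3$, and the conjectured optimal lattices for $6\le n\le10$ (Theorem 1 and Table I).
- Every *two-level* lattice (Definition 3) is matched or beaten by a coset shaper, and is strictly beaten if its covering radius exceeds 2. This covers $D_4$ and the conjectured optima for $n=5,12,15,16,24$ (Theorem 2).
- For fixed $n\ge2$, coset shapers cannot approach the NSM of the ball (Theorem 3).

To our knowledge, linear coset shapers were not previously known to exceed these lattice gains. The results concern signal energy, and no claim is made about error rates of particular coded systems.

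Section II fixes the model, and Section III gives the explicit codes. The general comparison with lattices is in Section IV and the lower bound is in Section V. Numerical values are collected in Section VI.

## II. Preliminaries

### A. Notation

We write $\oplus$ for binary addition, $*$ for the componentwise product, $\boldsymbol e_i$ for the $i$-th unit vector, and $t^+=\max(t,0)$. The $n\times n$ identity and all-one matrices are $\mathsf I_n$ and $\mathsf J_n$. The NSM of a region $\mathcal W\subset\mathbb R^n$ is

$$G(\mathcal W)=\frac{\int_{\mathcal W}\|\boldsymbol x\|^2\,d\boldsymbol x}{n\operatorname{vol}(\mathcal W)^{1+2/n}},$$

and its shaping gain is $-10\log_{10}(12G)$ dB. For a lattice $\Lambda$, $G(\Lambda)$ is the NSM of its Voronoi cell. The NSM of the ball is $G_n^{\rm ball}$.

### B. Coset Shaping of PAM Signals

Let $M=2^m$, and label $\mathcal X=\{\pm1,\pm3,\dots,\pm(M-1)\}$ by the binary reflected Gray code. The label of $s\in\mathcal X$ has one sign bit and $m-1$ amplitude bits. The amplitude bits are an invertible affine function of the binary digits of $(|s|-1)/2$. A linear code acting on the amplitude bits is therefore the same thing as a linear code acting on these digits.

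**Definition 1.** A *shaping code* for $n$ signals is a linear code $\mathcal C\subseteq\mathbb F_2^{mn}$. Its *shaped set* $\mathcal R\subseteq\mathcal X^n$ contains one PAM image of least energy from each coset of $\mathcal C$. If $E$ is the average energy per signal in $\mathcal R$, we put

$$G(\mathcal C)=G\big(\mathcal R+[-1,1]^n\big)=\frac{E+1/3}{4|\mathcal R|^{2/n}}.\tag{1}$$

The infimum of $G(\mathcal C)$ over all $m$ and $\mathcal C$ is denoted by $G_n^{\rm cs}$.

Suppose that $\mathcal C$ is a subcode of an error-correcting code used with a uniform random shift, as in [1, Sec. IV]. Then the coset of $\mathcal C$ is uniform, so $E$ is also the average transmitted energy.

### C. High Modulation Order

For $A=2^a$ with $a\in\mathbb Z$, let $\mathbb D_A$ be the compact group of binary sequences $(d_j)_{j<a}$ under $\oplus$. The *value* of a sequence is $\sum_jd_j2^j\in[0,A]$. The value is a continuous function, and it carries the Haar measure of total mass $A$ to Lebesgue measure. Norms and inequalities refer to values. Adding a leading zero embeds $\mathbb D_A$ in $\mathbb D_{2A}$.

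**Definition 2.** A *shaping group* is a finite subgroup $\Gamma\subset\mathbb D_A^n$. With $\boldsymbol x$ uniform on $\mathbb D_A^n$, we put

$$F_\Gamma(\boldsymbol x)=\min_{\boldsymbol\gamma\in\Gamma}\|\boldsymbol x\oplus\boldsymbol\gamma\|^2,\qquad V(\Gamma)=\frac{(2A)^n}{|\Gamma|},\qquad G(\Gamma)=\frac{\mathbb E F_\Gamma(\boldsymbol x)}{nV(\Gamma)^{2/n}}.$$

**Lemma 1.** *Let $\mathcal C_m$ be the code on the amplitude bits obtained by keeping the $m-1$ leading digits of each coordinate of $\Gamma$. Then $G(\mathcal C_m)\to G(\Gamma)$ as $m\to\infty$. Moreover, $G_n^{\rm cs}=\inf_\Gamma G(\Gamma)$.*

*Proof.* For large $m$ we have $|\mathcal C_m|=|\Gamma|$. The scaled amplitude $A|s|/M$ is the midpoint of the interval determined by the $m-1$ leading digits, so it is within $A/M$ of every value with these digits. Hence the scaled least energy converges uniformly to $F_\Gamma$. Substitution in (1) proves the first claim.

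Conversely, let $\mathcal C$ be any shaping code. Setting the sign bits of all codewords to zero preserves $E$ and does not decrease $|\mathcal R|$. We may thus assume that $\mathcal C$ acts only on amplitudes. Pad its digit strings with zeros to obtain a group $\Gamma$. If $\boldsymbol\gamma$ is chosen from the leading digits of $\boldsymbol x$ as in Definition 1, the resulting NSM is exactly (1). The minimum in $F_\Gamma$ can only be smaller, so $G(\Gamma)\le G(\mathcal C)$. ∎

Two elements of $\mathbb D_2$ are used throughout:

$$\sigma=0.111\ldots,\qquad \tau=1.000\ldots$$

For $x\in\mathbb D_1$,

$$x\oplus\sigma=1-x,\qquad x\oplus\tau=1+x,\qquad x\oplus\sigma\oplus\tau=2-x.\tag{2}$$

In the Gray label, $\sigma\oplus\tau$ flips only the first (most significant) amplitude bit, $\sigma$ flips only the second, and $\tau$ flips both.

## III. Explicit Shaping Codes

Let $n\ge2$ and $m\ge3$. Consider the $[2n,n]$ codes with generator matrices

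$$\mathsf G^{\rm I}=(\,\mathsf I_n\mid \mathsf J_n\oplus\mathsf I_n\,),\qquad \mathsf G^{\rm II}=(\,\mathsf I_n\mid \mathsf J_n\,).$$

The left block acts on the first amplitude bits of the $n$ signals, and the right block on the second. All other bits are left alone.

Denote the corresponding shaping groups in $\mathbb D_2^n$ by $\Gamma_n^{\rm I}$ and $\Gamma_n^{\rm II}$. The $i$-th generator $\boldsymbol g_i$ has $\sigma$ in every coordinate except the $i$-th. There it has $\sigma\oplus\tau$ for type I and $\tau$ for type II. Define

$$L^{\rm I}(\boldsymbol x)=\sum_jx_j+\max_jx_j-\frac{n+3}2,\qquad L^{\rm II}(\boldsymbol x)=\sum_jx_j-2\min_jx_j-\frac n2 .$$

The least-energy member of a coset is found in three steps.

1. Take the member $\boldsymbol s$ whose amplitudes are all below $M/2$, and put $x_j=2|s_j|/M$.
2. If $L(\boldsymbol x)\le0$, send $\boldsymbol s$.
3. Otherwise add row $i$ of the generator matrix to its label, where $x_i$ is the largest coordinate (type I) or the smallest (type II).

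Deshaping is linear. For a generator matrix $(\mathsf I_n\mid\mathsf P)$, let $\boldsymbol v_1,\boldsymbol v_2$ be the two blocks of amplitude bits. The message consists of $\boldsymbol v_2\oplus\boldsymbol v_1\mathsf P$ and the untouched bits.

**Theorem 1.** *For both types, the steps above find a least-energy member of the coset, and*

$$G(\Gamma_n)=\frac1{12}-\frac{\mathbb E\,L(\boldsymbol x)^+}{2n},\tag{3}$$

*where $\boldsymbol x$ is uniform on $[0,1]^n$. In particular,*

$$G(\Gamma_2^{\rm I})=\frac{23}{288},\quad G(\Gamma_3^{\rm I})=\frac5{64},\quad G(\Gamma_6^{\rm II})=\frac{8899}{120960},\quad G(\Gamma_8^{\rm II})=\frac{129373}{1814400}.$$

*For $6\le n\le10$, the value of $G(\Gamma_n^{\rm II})$ is given by (4) and (5) below.*

*Proof.* The leading digits of $\boldsymbol g_i$ form the vector $\boldsymbol e_i$. Hence $|\Gamma_n|=2^n$, $V(\Gamma_n)=2^n$, and every coset has exactly one point $\boldsymbol x$ in $\mathbb D_1^n$.

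Add to $\boldsymbol x$ the generators indexed by a set $S$. The coordinates in $S$ become at least 1. If $|S|$ is even, the other coordinates are unchanged, so the norm does not decrease. If $|S|$ is odd, pick $i\in S$. The result agrees with $\boldsymbol x\oplus\boldsymbol g_i$ outside $S\setminus\{i\}$, and its coordinates on $S\setminus\{i\}$ are no smaller. It is thus enough to compare $\boldsymbol x$ with the points $\boldsymbol x\oplus\boldsymbol g_i$. By (2),

$$\|\boldsymbol x\|^2-\|\boldsymbol x\oplus\boldsymbol g_i\|^2=\begin{cases}2\sum_jx_j+2x_i-n-3,&\text{type I},\\[2pt] 2\sum_jx_j-4x_i-n,&\text{type II}.\end{cases}$$

This justifies the encoder and gives $F_{\Gamma_n}(\boldsymbol x)=\|\boldsymbol x\|^2-2L(\boldsymbol x)^+$. Averaging gives (3).

The function $L$ is symmetric. It is affine on the simplex $1\ge x_1\ge\dots\ge x_n\ge0$, whose vertices are $(1^k,0^{n-k})$ for $0\le k\le n$. Let $t_k$ be the value of $L$ at the $k$-th vertex.

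The Hermite–Genocchi formula [21] states that, for $f\in C^n$, the divided difference $f[t_0,\dots,t_n]$ equals $\frac1{n!}\mathbb Ef^{(n)}(\sum_kp_kt_k)$, where $\boldsymbol p$ is uniform on the probability simplex. Taking $f(t)=(t^+)^{n+1}$ and writing the divided difference as a sum of residues, we obtain

$$G(\Gamma_n)=\frac1{12}-\frac{S_n}{2n(n+1)},\qquad S_n=\sum_{z>0}\operatorname*{Res}_{t=z}\frac{t^{n+1}}{\prod_{k=0}^n(t-t_k)}.\tag{4}$$

For type I and $n=2$, the nodes are $-\frac52,-\frac12,\frac12$, so $S_2=1/24$. For type I and $n=3$, they are $-3,-1,0,1$, so $S_3=1/8$.

For type II, put $h=n/2$. Then $t_k=k-h$ for $k<n$, and $t_n=h-2$ repeats a node. For $6\le n\le10$, the positive nodes are among $h-1,\dots,h-4$, and

$$S_n=\frac{(h-1)^{n+1}}{(n-1)!}-\frac{(h-2)^{n+1}}{(n-2)!}\Big(\frac{n+1}{h-2}+1-\sum_{j=1}^{n-2}\frac1j\Big)-\frac{(h-3)^{n+1}}{2\,(n-3)!}+\frac{((h-4)^+)^{n+1}}{12\,(n-4)!}.\tag{5}$$

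Thus

$$S_6=\frac{16}{15}-\frac{71}{288}=\frac{1181}{1440},\qquad S_8=\frac{2187}{560}-\frac{488}{225}-\frac1{240}=\frac{21827}{12600},$$

while $S_7\approx1.254219$, $S_9\approx2.246769$ and $S_{10}\approx2.793172$. Substitution in (4) finishes the proof. ∎

**Example 1.** For $\Gamma_2^{\rm I}$, the part of the shaped region in the first quadrant is the polygon with vertices

$$(0,0),\ (1,0),\ (\tfrac76,\tfrac16),\ (\tfrac56,\tfrac56),\ (\tfrac16,\tfrac76),\ (0,1).$$

Each corner of the square is cut into two triangles, which are moved next to the two axes. Cross constellations [2] use a similar rearrangement, but here a linear code performs it. The whole region is a nonconvex 16-gon. Its NSM is $23/288\approx0.079861$, below the value $5/(36\sqrt3)\approx0.080188$ of the regular hexagon.

**Example 2.** The same proof gives (3) for finite $M$, with each $x_j$ uniform on the midpoints of $M/4$ equal subintervals of $[0,1]$. Take type I, $n=2$ and $M=32$. The positive values of $16L^{\rm I}$ on the 64 grid points are $5,3,3,1,1$. Hence $G=\frac1{12}-\frac{13}{4096}\approx0.080160$, already below the NSM of the hexagon.

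Small $M$ does not suffice in general. For type II, $n=8$ and $M=8$, one finds $G=\frac1{12}-\frac{45}{8192}\approx0.0778$.

## IV. Asymptotic Comparison with Lattices

We now give a comparison that does not require computing any NSM.

**Definition 3.** A lattice $\Lambda$ with $4\mathbb Z^n\subseteq\Lambda\subseteq\mathbb Z^n$ is *two-level* if

$$\{(\boldsymbol a,\boldsymbol b)\in\{0,1\}^{2n}:\boldsymbol a+2\boldsymbol b\in\Lambda\}$$

is a binary linear code.

These are the lattices given by Construction $C^\star$ [16] with two levels and a linear main code. Digitwise addition of $\boldsymbol\lambda$ and $\boldsymbol\mu$ gives $\boldsymbol\lambda+\boldsymbol\mu+2\boldsymbol\lambda*\boldsymbol\mu$ modulo 4. The definition is therefore equivalent to the condition of Hammons *et al.* [17] for a linear Gray image:

$$2\,\boldsymbol\lambda*\boldsymbol\mu\in\Lambda\quad\text{for all }\boldsymbol\lambda,\boldsymbol\mu\in\Lambda.\tag{6}$$

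**Theorem 2.** *Every two-level lattice $\Lambda\subset\mathbb R^n$ satisfies $G_n^{\rm cs}\le G(\Lambda)$. The inequality is strict if the covering radius of $\Lambda$ exceeds 2. In particular, $G_n^{\rm cs}<G(\Lambda)$ for $D_4$, $D_5^*$, the glued $D_6\times D_6$ lattice of [11], $\Lambda_{15}^*$, the Barnes–Wall lattice $\Lambda_{16}$, and the Leech lattice $\Lambda_{24}$.*

The proof uses three lemmas. The first expresses the NSM of the lattice as an average over $2^n$ coset shapers. The second improves a coset shaper by adding an amplitude bit. The third shows that the Leech lattice is two-level.

Let $\mathcal K=\{0,\sigma,\tau,\sigma\oplus\tau\}$, and define $\phi_0,\phi_1:\mathbb Z_4\to\mathcal K$ by

$$\phi_0(a+2b)=a\tau\oplus b(\sigma\oplus\tau),\qquad \phi_1(a+2b)=a\sigma\oplus b(\sigma\oplus\tau),$$

where $a,b\in\{0,1\}$. Subscripts of $\phi$ are read modulo 2. Both maps are bijective and linear in $(a,b)$. Hence, for a two-level lattice $\Lambda$ and $\boldsymbol t\in\{0,1\}^n$,

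$$\Gamma_{\boldsymbol t}=\{(\phi_{t_1}(\lambda_1),\dots,\phi_{t_n}(\lambda_n)):\boldsymbol\lambda\in\Lambda\}$$

is a shaping group, and $V(\Gamma_{\boldsymbol t})$ is the covolume of $\Lambda$.

**Lemma 2 (Averaging).** *For a two-level lattice $\Lambda$ with covering radius $\rho$,*

$$G(\Lambda)=2^{-n}\sum_{\boldsymbol t}G(\Gamma_{\boldsymbol t}).\tag{7}$$

*Moreover, $F_{\Gamma_{\boldsymbol t}}(\boldsymbol p)=\rho^2$ for some $\boldsymbol t$ and some $\boldsymbol p\in\mathbb D_2^n$.*

*Proof.* Write $y\in\mathbb R/4\mathbb Z$ as $y=z+(-1)^su$, with $z\in\mathbb Z_4$, $s\in\{0,1\}$ and $u\in\mathbb D_{1/2}$. Independent uniform $z,s,u$ give a uniform $y$. Let $d(y)$ be the distance from $y$ to $4\mathbb Z$. Its values are as follows.

| | $z=0$ | $z=1$ | $z=2$ | $z=3$ |
|---|---|---|---|---|
| $s=0$ | $u$ | $1+u$ | $2-u$ | $1-u$ |
| $s=1$ | $u$ | $1-u$ | $2-u$ | $1+u$ |

By (2), $d(y)$ is the value of $x=u\oplus\phi_s(z)$.

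For $\lambda\in\mathbb Z_4$, the sum $z+\lambda$ produces a carry exactly when both terms are odd. The carry contributes $\sigma\oplus\tau$, which is also $\phi_0(\lambda)\oplus\phi_1(\lambda)$ for odd $\lambda$. Therefore

$$\phi_s(z+\lambda)=\phi_s(z)\oplus\phi_{s+z}(\lambda).$$

Put $t=s+z\bmod2$. Then $d(y+\lambda)$ is the value of $x\oplus\phi_t(\lambda)$. Applying this in every coordinate gives

$$\min_{\boldsymbol\lambda\in\Lambda}\|\boldsymbol y+\boldsymbol\lambda\|^2=F_{\Gamma_{\boldsymbol t}}(\boldsymbol x).\tag{8}$$

The variables $t,z,u$ are independent and uniform. For fixed $t$, the element $\phi_s(z)=\phi_{t+z}(z)=\phi_{t+1}(z)$ is uniform on $\mathcal K$. Since $\mathbb D_2$ is the direct sum of $\mathcal K$ and $\mathbb D_{1/2}$, the point $x$ is uniform on $\mathbb D_2$ and independent of $t$. Averaging (8) proves (7). Taking $\boldsymbol y$ to be a deep hole proves the last claim. ∎

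Absorbing the carry into a reflection is also what makes two-level constellations geometrically uniform [16]. Choosing the best $\boldsymbol t$ is related to choosing the best offset of a Voronoi constellation [4]. The gain from an offset vanishes as the constellation grows, whereas the gain from $\boldsymbol t$ persists.

**Lemma 3 (Extension).** *Let $\Gamma\subset\mathbb D_A^n$ be a shaping group with $F_\Gamma(\boldsymbol p)>A^2$ for some $\boldsymbol p\in\mathbb D_A^n$. Then there is a shaping group $\Gamma'\subset\mathbb D_{2A}^n$ with $G(\Gamma')<G(\Gamma)$.*

*Proof.* Let $\theta\in\mathbb D_{2A}$ have a single nonzero digit, of weight $A$. Let $\Gamma'$ be generated by $\Gamma$ and the $n$ elements $\theta\boldsymbol e_i\oplus\boldsymbol p$. Then $|\Gamma'|=2^n|\Gamma|$, so $V(\Gamma')=V(\Gamma)$.

The set $\mathbb D_{2A}^n$ is a disjoint union of $2^n$ translates of $\mathbb D_A^n$ by elements of $\Gamma'$. The mean of $F_{\Gamma'}$ can thus be computed on $\mathbb D_A^n$. On this set $F_{\Gamma'}\le F_\Gamma$, and

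$$F_{\Gamma'}(\boldsymbol p)\le\|\theta\boldsymbol e_1\|^2=A^2<F_\Gamma(\boldsymbol p).$$

Both functions are continuous, so the inequality is strict on a set of positive measure. ∎

The Leech lattice is described with three levels in [16]. The residue codes of its $\mathbb Z_4$ descriptions are classified in [18]. We need a description satisfying (6), and we verify one directly.

**Lemma 4.** *There is a two-level lattice $\Lambda\subset\mathbb Z^{24}$ such that $\frac12\Lambda$ is the Leech lattice and $\Lambda\bmod2$ has dimension 7.*

*Proof.* Split the coordinates into six blocks $T_\infty,T_0,\dots,T_4$ of size four, with finite indices read modulo 5. Define seven vectors:

- for $0\le i\le4$, $\boldsymbol v_i$ is $(1,1,1,1)$ on $T_\infty$ and $T_i$, is $(0,0,0,2)$ on $T_{i-1}$ and $T_{i+1}$, and is zero elsewhere;
- $\boldsymbol\alpha$ is $(1,-1,0,2)$ on $T_\infty$ and $(1,1,0,0)$ on the other five blocks;
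- $\boldsymbol\beta$ is $(-1,0,1,2)$ on $T_\infty$ and $(1,0,1,0)$ on the other five blocks.

Each has squared norm 16, and all their inner products are divisible by 4. Their residues modulo 2 span a $[24,7]$ code $\mathcal B$. It consists of the unions of an even number of blocks and of words of weight 12. Let $\Lambda$ be generated by the seven vectors and $\Lambda_0=2\mathcal B^\perp+4\mathbb Z^{24}$.

*Condition (6).* Consider a product of three generators of $\mathcal B$, with repetitions allowed. It has even weight on each block unless it involves both $\boldsymbol\alpha$ and $\boldsymbol\beta$. In that case its weight is 2 or 6. By trilinearity, $\mathcal B*\mathcal B\subseteq\mathcal B^\perp$, which gives (6).

*The lattice $\frac12\Lambda$ is even and unimodular.* The code $\mathcal B$ contains the all-one word and separates any two coordinates. Hence $\mathcal B^\perp$ has even weights and minimum distance at least 4. All generators of $\Lambda$ thus have squared norms divisible by 8 and inner products divisible by 4. Also $|\Lambda/4\mathbb Z^{24}|=2^7\cdot2^{17}$, so $\Lambda$ has covolume $2^{24}$.

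*No vector of $\Lambda$ has squared norm 8.* The residue of such a vector would have weight 0 or 8. In the first case the vector lies in $\Lambda_0$, whose minimum squared norm is 16.

In the second case it is congruent modulo $\Lambda_0$ to some $\boldsymbol v_i$ or $\boldsymbol v_i+\boldsymbol v_j$, and it vanishes on the four blocks outside its residue. A word of $\mathcal B^\perp$ has the same parity on all blocks. Adding an element of $\Lambda_0$ therefore changes all six block sums by the same amount modulo 4. So the four outside block sums of $\boldsymbol v_i$ or $\boldsymbol v_i+\boldsymbol v_j$ would have to agree modulo 4. By cyclic symmetry there are three cases, and each fails:

- $\boldsymbol v_0$ has sums 2 and 0 on $T_1$ and $T_2$;
- $\boldsymbol v_0+\boldsymbol v_1$ has sums 2 and 0 on $T_2$ and $T_3$;
- $\boldsymbol v_0+\boldsymbol v_2$ has sums 4 and 2 on $T_1$ and $T_3$.

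By Conway's theorem [9, Ch. 12], the Leech lattice is the only even unimodular lattice in $\mathbb R^{24}$ without vectors of squared norm 2. ∎

*Proof of Theorem 2.* Some term of (7) is at most $G(\Lambda)$, so Lemma 1 gives the first claim. If $\rho>2$, Lemma 3 with $A=2$ applies to at least one $\Gamma_{\boldsymbol t}$. Replacing that group by its extension lowers the average (7) strictly. Some term of the new average is then below $G(\Lambda)$.

It remains to check the listed lattices, each up to similarity. Note that a binary vector at Hamming distance $d$ from $\Lambda\bmod2$ is at squared Euclidean distance at least $d$ from $\Lambda$.

- **$n=4,5$.** Take $\Lambda=\{\boldsymbol0,(2,\dots,2)\}+4\mathbb Z^n=4D_n^*$, and recall that $D_4^*$ is similar to $D_4$. Condition (6) is immediate. The point $(2,2,0,\dots,0)$ is at squared distance 8 from $\Lambda$.
- **$n=12$.** The lattice of [11] lies between $D_6\times D_6$ and its dual. Let $\Lambda$ be twice this lattice. Its residues, and so their products, are constant on each half of the coordinates. They have even weight on each half, which gives (6). The word $(1^3,0^3,1^3,0^3)$ is at Hamming distance 6 from all residues.
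- **$n=16$.** Take $\Lambda=\{\boldsymbol0,\boldsymbol1\}+2\,\mathrm{RM}(2,4)+4\mathbb Z^{16}$, which is similar to $\Lambda_{16}$ [19]. Condition (6) holds because $\boldsymbol1\in\mathrm{RM}(2,4)$. A word of weight 8 is at Hamming distance 8 from both residues.
- **$n=15$.** The lattice $\Lambda_{15}$ is the section of $\Lambda_{16}$ orthogonal to a minimal vector of $\Lambda_{16}^*$. The lattice $\Lambda_{16}^*$ is similar to $\Lambda_{16}$, and its minimal vectors are all equivalent [9, Chs. 4, 6]. So $\Lambda_{15}^*$ is similar to the projection of the previous lattice along $4\boldsymbol e_{16}$. Deleting a coordinate preserves (6), and a word of weight 7 is at Hamming distance at least 7 from both residues.
- **$n=24$.** Use Lemma 4. Since $\sum_{i\le4}\binom{24}i=12951<2^{17}$, some word is at Hamming distance at least 5 from $\mathcal B$.

In every case $\rho^2>4$. ∎

**Example 3.** Let $\Lambda=\{\boldsymbol0,\boldsymbol1\}+2\mathcal E+4\mathbb Z^8=2E_8$, where $\mathcal E$ is the even-weight code. Then $\Gamma_{\boldsymbol t}=\Gamma_8^{\rm II}$ whenever $\boldsymbol t$ has odd weight. Thus half of the terms in (7) equal the value computed in Theorem 1, and $E_8$ is beaten without any extension.

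**Example 4.** For $D_4$ the extension can be evaluated. Let $\Gamma\subset\mathbb D_2^4$ be generated by $(\sigma,\sigma,\sigma,\sigma)$, $\tau\boldsymbol e_4$, and $\tau\boldsymbol e_i\oplus\sigma(\boldsymbol e_i+\boldsymbol e_4)$ for $i=1,2,3$. Then $V(\Gamma)=8$, and we may average over $\boldsymbol x\in[0,1]^4$. The first generator alone gives the mean energy $\frac43-\mathbb E|\sum_jx_j-2|=\frac{13}{15}$.

Put $u_j=\min(x_j,1-x_j)$ and $w_j=2u_j$. With probability $1/8$, the set $\{j:x_j>\frac12\}$ is $\{1,4\}$ or its complement. The coset then also contains $\boldsymbol u+\boldsymbol e_1$. This saves the energy $(1-N(\boldsymbol w))^+$, where

$$N(\boldsymbol w)=w_1+\max(w_1+w_4,\;w_2+w_3).$$

The set $\{\boldsymbol w\ge0:N(\boldsymbol w)\le1\}$ lies in the unit cube and has volume $\frac12\int_0^{1/2}(1-2w)(1-w)^2dw=\frac{17}{192}$. By homogeneity, the conditional mean saving is one fifth of this. The sets $\{2,4\}$ and $\{3,4\}$ give equal savings on disjoint events. Hence

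$$G(\Gamma)\le\frac1{8\sqrt2}\Big(\frac{13}{15}-\frac{17}{2560}\Big)<0.076017 .$$

### A. Discussion of Other Dimensions

Theorem 2 is restricted to two-level lattices because the shaping code is binary. The idea of Lemma 3 applies to every lattice once this requirement is dropped.

An *additive shaper* consists of a finite abelian group $H$ and arbitrary maps $h_i:\mathcal X\to H$ such that $\boldsymbol s\mapsto\sum_ih_i(s_i)$ is onto. Its shaped set contains a least-energy point of each fibre, and its NSM is given by (1).

**Proposition 1.** *For every $n\ge2$ and every lattice $\Lambda\subset\mathbb R^n$, some additive shaper has NSM below $G(\Lambda)$.*

*Proof.* Rotate $\Lambda$ so that $2r\boldsymbol e_1$ is a shortest vector. Its half-open Voronoi cell $\mathcal V$ lies in $\{x_1\le r\}$. The cell is a polytope containing the open ball of radius $r$, so it has an interior point $\boldsymbol p$ with $\|\boldsymbol p\|>r$. Choose $c$ and $\boldsymbol q$ with $r<c<q_1$ and $\|\boldsymbol q\|<\|\boldsymbol p\|$. We may take $\boldsymbol p,\boldsymbol q\in\mathbb Q\Lambda$.

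Move a small cube centred at $\boldsymbol p$ to $\boldsymbol q$. The resulting region $\mathcal W$ has $G(\mathcal W)<G(\Lambda)$. The map $\boldsymbol x\mapsto\boldsymbol x+(\boldsymbol p-\boldsymbol q)\mathbb 1\{x_1>c\}$ sends $\mathcal W$ bijectively onto $\mathbb R^n/\Lambda$.

Apply a linear map close to the identity that makes $\Lambda$, and hence $\boldsymbol p$ and $\boldsymbol q$, rational. The bijection persists, and $G(\mathcal W)$ stays below the original $G(\Lambda)$. Then dilate everything by a large integer so that $\Lambda,\boldsymbol p,\boldsymbol q$ lie in $2\mathbb Z^n$, and take $M$ with $\mathcal W\subset(-M,M)^n$.

Put $H=2\mathbb Z^n/\Lambda$ and $h_i(s)=(s-1)\boldsymbol e_i$, adding $\boldsymbol p-\boldsymbol q$ when $i=1$ and $s>c$. The set $\mathcal W\cap\mathcal X^n$ meets every fibre once. As the dilation factor grows, the value of (1) for this set tends to $G(\mathcal W)$. Choosing least-energy points can only lower it. ∎

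We have not proved the corresponding statement for binary codes and Gray labels.

**Conjecture 1.** *For every $n\ge2$ and every lattice $\Lambda\subset\mathbb R^n$, $G_n^{\rm cs}<G(\Lambda)$.*

## V. A Lower Bound on the Normalized Second Moment

Digitwise addition can cut a region into infinitely many pieces. One might therefore hope that more and more amplitude bits would make the shaped region spherical. This does not happen.

**Theorem 3.** *For every $n\ge2$, $G_n^{\rm cs}>G_n^{\rm ball}$.*

*Proof.* Given $\Gamma\subset\mathbb D_A^n$, let $R$ contain the least-norm point of each coset, with ties broken lexicographically. Its measure $v=A^n/|\Gamma|$ is a power of two. Let $B$ be the set of points of $\bigcup_A\mathbb D_A^n$ with norm at most $r$, where $r$ is chosen so that $B$ also has measure $v$. Then

$$G(\Gamma)-G_n^{\rm ball}=\frac1{4nv^{1+2/n}}\int_{R\triangle B}\big|\|\boldsymbol x\|^2-r^2\big|\,d\boldsymbol x\ \ge0.\tag{9}$$

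Suppose that $G(\Gamma_j)\to G_n^{\rm ball}$ for some groups $\Gamma_j\subset\mathbb D_{A_j}^n$. We first derive an exact tiling by translates of $B$, and then show that no such tiling exists.

*Passing to a tiling.* Shifting all digits by one place multiplies $v$ by $2^{\pm n}$ and preserves $G$. After shifting and passing to a subsequence, we may assume that $v$ is constant. By (9), the measure $\varepsilon_j$ of $R_j\triangle B$ tends to zero.

Now let $A$ be the least power of two with $A\ge r$, and put $Q=\mathbb D_A^n$. Since $B\setminus\mathbb D_{A/2}^n$ has positive measure, $A_j\ge A$ for large $j$. Put $H_j=\Gamma_j\cap Q$. The translates of $R_j\cap Q$ by $H_j$ are disjoint subsets of $Q$, so $|H_j|\le A^n/(v-\varepsilon_j)$.

On $Q$ we have $\sum_{\boldsymbol\gamma\in\Gamma_j}\mathbb 1_{R_j}(\boldsymbol x\oplus\boldsymbol\gamma)=1$. Each coset of $Q$ contains at most $|H_j|$ elements of $\Gamma_j$, and $R_j\setminus Q$ has measure at most $\varepsilon_j$. The terms with $\boldsymbol\gamma\notin H_j$ therefore have total integral at most $|H_j|\varepsilon_j$. Replacing $R_j$ by $B$ in the remaining terms gives

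$$\int_Q\Big|1-\sum_{\boldsymbol\gamma\in H_j}\mathbb 1_B(\boldsymbol x\oplus\boldsymbol\gamma)\Big|\,d\boldsymbol x\le2|H_j|\varepsilon_j\to0 .$$

By compactness, along a subsequence $|H_j|=K$ is constant and the elements of $H_j$ converge to $\boldsymbol\gamma^1=\boldsymbol0,\boldsymbol\gamma^2,\dots,\boldsymbol\gamma^K$. Translation is continuous in $L^1(Q)$. Hence $\sum_k\mathbb 1_B(\boldsymbol x\oplus\boldsymbol\gamma^k)=1$ almost everywhere on $Q$.

*Excluding the tiling.* Integrate over the last coordinate. Let $f(\boldsymbol w)=\sqrt{(r^2-\|\boldsymbol w\|^2)^+}$, and let $\bar{\boldsymbol\gamma}^k$ consist of the first $n-1$ coordinates of $\boldsymbol\gamma^k$. By continuity,

$$\sum_{k=1}^Kf(\boldsymbol w\oplus\bar{\boldsymbol\gamma}^k)=A\qquad\text{for all }\boldsymbol w\in\mathbb D_A^{n-1}.\tag{10}$$

Choose $\boldsymbol w$ with $\|\boldsymbol w\|<r$ and $\|\boldsymbol w\oplus\bar{\boldsymbol\gamma}^k\|\ne r$ for all $k$. At each digit position, $\gamma_1^1,\dots,\gamma_1^K$ show one of $2^K$ patterns. So there are two positions, of arbitrarily small weights $\delta$ and $\delta'$, with the same pattern.

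Let the digits $d,d'$ of $w_1$ at these positions take all four values, and add the four instances of (10) with signs $(-1)^{d+d'}$. The right side gives zero. Adding $\gamma_1^k$ flips both digits or neither, so it preserves the signs. The $k$-th term on the left is therefore

$$f_k(\xi_k)-f_k(\xi_k+\delta)-f_k(\xi_k+\delta')+f_k(\xi_k+\delta+\delta'),$$

where $\xi_k\ge0$ and $f_k$ is $f$ as a function of its first coordinate, the others being fixed.

For small $\delta,\delta'$, the four points lie all outside or all inside the ball of radius $r$. In the first case the term is zero. In the second it is negative, by strict concavity. The second case occurs for $k=1$, so the sum is negative. This contradiction and Lemma 1 prove the theorem. ∎

## VI. Numerical Results

Table I compares the values from Theorem 1 and Example 4 with the lattice values from [9], [10], [12]. No entry for coset shaping comes from simulation.

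**Table I.** NSM and shaping gain as $M\to\infty$.

| $n$ | Lattice | $G(\Lambda)$ | Shaper | $G(\Gamma)$ | Lattice gain (dB) | Shaper gain (dB) | Ball gain (dB) |
|---|---|---|---|---|---|---|---|
| 2 | $A_2$ | 0.080188 | Type I | 0.079861 | 0.167 | 0.185 | 0.200 |
| 3 | $A_3^*$ | 0.078543 | Type I | 0.078125 | 0.257 | 0.280 | 0.345 |
| 4 | $D_4$ | 0.076603 | Example 4 | < 0.076017 | 0.366 | > 0.399 | 0.456 |
| 6 | $E_6^*$ | 0.074244 | Type II | 0.073570 | 0.502 | 0.541 | 0.617 |
| 7 | $E_7^*$ | 0.073116 | Type II | 0.072135 | 0.568 | 0.627 | 0.677 |
| 8 | $E_8$ | 0.071682 | Type II | 0.071303 | 0.654 | 0.677 | 0.729 |
| 9 | $AE_9$ | 0.071623 | Type II | 0.070851 | 0.658 | 0.705 | 0.774 |
| 10 | $D_{10}^+$ | 0.070814 | Type II | 0.070637 | 0.707 | 0.718 | 0.813 |

The lattices $A_2$, $A_3^*$ and $D_4$ minimize the NSM among all lattices of their dimensions [6]–[8]. The first three rows thus prove Conjecture 1 for $n\le4$.

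The margins are a few hundredths of a decibel, but little room is available. The coset shapers close about 53% of the gap between the lattice and the ball for $n=2$, and about 31% for $n=8$.

The eight-dimensional NSM is also below the lower bound of about 0.0716 that Conway and Sloane conjectured for all quantizers [20]. This does not contradict their conjecture, since the shaped region is not a Voronoi cell.

The shaping codes in [1] are taken from tables of codes with large minimum distance. The type II codes have minimum distance 2, so a large distance is not necessary for a good short shaper.

## VII. Conclusion

At high modulation order, binary coset shaping with Gray labels is strictly better than every lattice in dimensions 2, 3 and 4. It is also strictly better than the conjectured optimal lattices in dimensions 5–10, 12, 15, 16 and 24. In each fixed dimension $n\ge2$ it remains strictly worse than sphere shaping. No numerical margin was obtained for $n=5,12,15,16,24$, and the improvement guaranteed there by Lemma 3 may be very small. The exact value of $G_n^{\rm cs}$ is open even in the plane, where $1/(4\pi)<G_2^{\rm cs}\le23/288$.
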